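# The Optimal Spectral Threshold for Order in a Spin System with a Given Coupling Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a coupling matrix consists of finitely many patterns and a bulk, and that its top eigenvector is delocalized. Let $\rho$ be the operator norm of the bulk times the inverse temperature $\beta$. For one pattern, order is known when $\beta\lambda_1>1+M\sqrt{12\rho}$, where $M\ge1$ measures delocalization. We prove order for
$$\beta\lambda_1>\tfrac12(1+e^{2\rho})-\rho=1+\rho^2+\tfrac23\rho^3+\cdots$$
whenever $\rho$ is below an absolute constant, for any fixed $M$ and any fixed number of patterns. At each such $\rho$ this threshold is exactly optimal, even among restricted Boltzmann machines (RBMs). An explicit threshold with the same expansion through third order holds for all $\rho\le4/5$, while no threshold independent of $M$ exists for $\rho>1$. For one pattern, Gibbs sampling is exponentially slow above the same threshold. In the disordered regime, we extend the relaxation times $1/(1-\beta\lambda_k)$ to couplings of arbitrary rank.

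## 1 Introduction

The weights of a trained network form one fixed matrix, so a theorem about its phases cannot average over an ensemble. On the disordered side, sharp spectral criteria for a fixed matrix are now available (Eldan et al., 2022; Guo et al., 2026). Less is known on the ordered side. The couplings have arbitrary signs, and the bulk of the spectrum can work against the pattern that is about to order.

We study the Gibbs measure $\mu_\beta(x)\propto\exp(\frac\beta2x^\top Jx)$ on $\{\pm1\}^N$. The closest result is Theorem 3.3 of Anonymous (2026). For $J=\lambda_1ww^\top+J_{\rm bulk}$ with $\sum_iw_i^4\le M^2/N$ and $\beta\lambda_1\in(1,2]$, it gives order when
$$\beta\lambda_1>1+M\sqrt{12\rho},\qquad \rho=\beta\|J_{\rm bulk}\|_{\rm op}.\tag{1}$$
Its proof uses a product trial measure and charges the bulk a free energy of order $\rho N$. We keep the bulk inside the trial measure, so that this cost cancels. What remains is to bound the covariance of the bulk system from below.

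The results are the following.

- For $\rho$ below an absolute constant, the system is ordered when $\beta\lambda_1>\frac12(1+e^{2\rho})-\rho$. A slightly larger explicit threshold applies up to $\rho=4/5$ (Theorem 3.2). Several patterns are allowed, a case left open by Anonymous (2026).
- The first threshold cannot be lowered. The worst bulk is a perfect matching of antiferromagnetic bonds (Proposition 3.3). The same statements hold for RBMs (Corollary 3.5).
- For one pattern, the relaxation time is exponential above the threshold (Proposition 4.2). For $\beta\lambda_1<1$ and rows of small Euclidean norm, each eigenvector has its own relaxation time, whatever the rank of $J$ (Theorem 4.1).

## 2 Setting

The matrix $J$ is symmetric with zero diagonal, and $\lambda_1\ge\dots\ge\lambda_N$ are its eigenvalues. Put $C=\mathbb E[xx^\top]$. The overlap $q_{ab}=\langle x^a,x^b\rangle/N$ of two independent samples satisfies
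$$\mathbb E[q_{ab}^2]=\|C\|_F^2/N^2\le\|C\|_{\rm op}/N.$$
As in Anonymous (2026), a sequence of systems is *disordered* if $\mathbb E[q_{ab}^2]=O(1/N)$ and *ordered* if $\mathbb E[q_{ab}^2]$ stays bounded away from zero. A unit vector is *delocalized* if $\kappa_4(w)=\sum_iw_i^4\le M^2/N$ with $M$ fixed.

Our structural assumption is
$$\beta J=P+B,\qquad\|P\|_F\le R,\qquad\|B\|_{\rm op}\le\rho,\tag{2}$$
where $P$ and $B$ are symmetric with zero diagonal. We call $P$ the pattern part and $B$ the bulk. A fixed number of delocalized rank-one terms of bounded strength, plus $J_{\rm bulk}$, has this form. Indeed, their entries are $O(N^{-1/2})$, so moving their diagonal into the bulk changes $\rho$ by $O(N^{-1/2})$.

Gibbs sampling resamples each spin at rate one. Its generator is $\mathcal L$, and its Dirichlet form is $\mathcal E(\varphi,\varphi)=\sum_i\mathbb E\operatorname{Var}(\varphi\mid x_{\setminus i})$. The relaxation time is $1/\lambda_P$, where $\lambda_P=\inf_\varphi\mathcal E(\varphi,\varphi)/\operatorname{Var}\varphi$. A centered observable has integrated autocorrelation time $\tau_\varphi=\mathbb E[\varphi\,(-\mathcal L)^{-1}\varphi]/\operatorname{Var}\varphi$.

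The matrix $\tanh A$ is defined entrywise. For symmetric $A$, bounding the operator norm by row sums gives
$$\|\tanh A-A\|_{\rm op}\le\tfrac13\max_i\sum_j|A_{ij}|^3.\tag{3}$$

## 3 The order parameter

All proofs are in Appendix A. They use one recent external result.

**Lemma 3.1** (Guo et al., 2026, Theorem 3 and Lemma 7)**.** *Let $A$ be symmetric with zero diagonal and $\lambda_{\max}(\tanh A)<1$. For every field $h$, the measure proportional to $\exp(\frac12x^\top Ax+h^\top x)$ satisfies*
$$\lambda_P\ge1-\lambda_{\max}(\tanh A),\qquad\operatorname{Cov}(x)\preceq(I-\tanh A)^{-1}.$$

The covariance bound is their Lemma 7 applied to the columns of $(I-\tanh A)^{1/2}$.

For $0<\rho\le4/5$ put $z=1-\rho^3/3>\rho$ and $s=\rho^2/z$, and define
$$\theta_*(\rho)=\frac{1+e^{2\rho}}2-\rho,\qquad
\bar\theta(\rho)=\frac{3+e^{4s}}4+\frac{\sinh2\rho}2-\rho+\frac s2\sinh^22\rho.\tag{4}$$
Then $0\le\bar\theta-\theta_*=O(\rho^4)$. Let $\rho_0\in(0,1/3]$ be the absolute constant of Lemma A.4. Set $\Theta=\theta_*$ on $(0,\rho_0]$ and $\Theta=\bar\theta$ on $(\rho_0,4/5]$.

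**Theorem 3.2** (Order)**.** *Assume (2) with $0<\rho\le4/5$. Let $w$ be a unit vector with $\kappa_4(w)\le M^2/N$, put $\theta=\beta w^\top Jw$, and suppose that $\varepsilon=\theta-\Theta(\rho)>0$. There are $c,c'>0$, depending only on $R$, such that for every $N$*
$$\mathbb E[q_{ab}^2]^{1/2}\ge\frac{c\,\varepsilon^3}{M^2}-\frac{c'}{\sqrt N}.\tag{5}$$
*Suppose in addition that $w$ is a top eigenvector, so that $\theta=\beta\lambda_1$. If $N\to\infty$ with $\rho,R,M,\theta$ fixed and $\max_{ij}|P_{ij}|\to0$, then*
$$\liminf_{N\to\infty}\mathbb E[q_{ab}^2]^{1/2}\ge\frac{c\,\varepsilon^2}{M^2(\theta-1)}.\tag{6}$$

Near $\theta=1$, the admissible size of the bulk thus grows from order $(\theta-1)^2/M^2$ to order $(\theta-1)^{1/2}$. Under (1) we have $\varepsilon\ge(\theta-1)/2$, so (6) also recovers the earlier lower bound, of order $(\theta-1)/M^2$, up to a constant factor.

**Proposition 3.3** (Optimality)**.** *(a) Let $0<\rho\le\frac12\log2$ and $\rho<\theta<\theta_*(\rho)$. For $N=2n$ put $w_\pm=(\mathbf 1,\pm\mathbf 1)/\sqrt N$, $\vartheta=\theta+\rho$, and*
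$$B=-\rho\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad P_1=\vartheta\,(w_+w_+^\top-I/N),\qquad P_2=\vartheta\,(w_+w_+^\top-w_-w_-^\top).$$
*For large $N$, both $\beta J=P_1+B$ and $\beta J=P_2+B$ have top eigenvector $w_+$ and $\beta\lambda_1=\theta+O(1/N)$. Both are disordered, and the first has bounded relaxation time.*

*(b) For every $\theta>\rho>1$ there are disordered couplings of the form (2) with one pattern, a delocalized top eigenvector, and $\beta\lambda_1\to\theta$. The entries of $B$ can be taken below any given positive number.*

**Remark 3.4.** The proof of (5) with threshold $\bar\theta$ uses only $\rho<z\le1$ and $\tanh B\preceq B+(1-z)I$. If $\max_{ij}|B_{ij}|\le1-\rho$, then (3) allows $z=(2+\rho)/3$. The bound (5) then holds for every $\rho<1$, with this $z$ in (4) and constants that also depend on $\rho$. So for bulks with small entries, a threshold independent of $M$ exists for $\rho<1$ and does not exist for $\rho>1$.

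### 3.1 Bipartite coupling

An RBM without biases has $J=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Let $W=\sum_k\mu_ku_kv_k^\top$ be a singular value decomposition with $\mu_1\ge\mu_2\ge\cdots$. Splitting the sum after $r$ terms gives (2) with $\rho=\beta\mu_{r+1}$ and $R=\sqrt{2r}\,\beta\mu_1$. Theorem 3.2 with $w=(u_1,v_1)/\sqrt2$ gives the following.

**Corollary 3.5** (Order, several patterns plus noise)**.** *Fix $r$, $M$, $\rho\in(0,4/5]$ and $\theta>\Theta(\rho)$. Every sequence of RBMs with $\beta\mu_1=\theta$, $\beta\mu_{r+1}\le\rho$ and $\kappa_4(u_1),\kappa_4(v_1)\le M^2/N$ is ordered.*

The other patterns may be localized and may be as strong as the first. The coupling $P_2+B$ above is the RBM with $\beta W=\vartheta\mathbf 1\mathbf 1^\top/n-\rho I$. Hence the corollary is optimal for $\rho\le\rho_0$, already at $r=1$.

## 4 Relaxation times

Let $w_1,\dots,w_N$ be orthonormal eigenvectors of $J$. Write $\theta_k=\beta\lambda_k$, $\xi_k=\langle w_k,x\rangle$ and $\omega=\beta^2\max_i\sum_jJ_{ij}^2$.

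**Theorem 4.1** (Directional relaxation times at any rank)**.** *Let $\theta_1<1$ and $\eta=(1+\beta\|J\|_{\rm op})\,\omega/(1-\theta_1)^2$. If $\eta$ is below an absolute constant, then for all $j\ne k$*
$$\operatorname{Var}\xi_k=\frac{1+O(\eta)}{1-\theta_k},\qquad\tau_{\xi_k}=\frac{1+O(\eta)}{1-\theta_k},\qquad\operatorname{Corr}(\xi_j,\xi_k)=O(\eta),$$
*with absolute implied constants.*

Theorem 4.4 of Anonymous (2026) assumes a bipartite coupling without bulk, and its constants are exponential in the number $r$ of patterns. Here, singular vectors with entries $O(N^{-1/2})$ give $\omega=O(r/N+\rho^2)$, so $r$ may be a small multiple of $N$.

The order of the error in $\omega$ is attained by the matching $\beta J=B$, for which $\omega=\rho^2$ and $(1-\theta_1)\operatorname{Var}\xi_1=(1-\rho)(1+\tanh\rho)$. For the Curie–Weiss coupling, $\eta\to0$ exactly when $1-\theta_1\gg N^{-1/2}$, which is the edge of the critical window (Ding et al., 2009).

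**Proposition 4.2** (Slow relaxation)**.** *Under the hypotheses of (5), suppose that $x^\top Px\le R\langle v,x\rangle^2$ on $\{\pm1\}^N$ for some unit vector $v$. Then the relaxation time is at least $\exp(c\varepsilon^3N/M^2-c'\sqrt N)$, where $c,c'>0$ depend only on $R$.*

The added condition holds for one pattern, symmetric or bipartite. By Proposition 3.3(a), this threshold is also optimal for $\rho\le\rho_0$.

## 5 Numerical values

The table evaluates (1) at its most favourable value $M=1$, together with the two functions in (4). At each listed $\rho$, the optimal threshold for $\beta\lambda_1$ lies between the last two columns, whatever the value of $\rho_0$.

| $\rho$ | earlier bound (1) | lower bound $\theta_*$ | upper bound $\bar\theta$ |
|---|---|---|---|
| 1/100 | 1.3464 | 1.0001 | 1.0001 |
| 1/12 | 2 | 1.0073 | 1.0075 |
| 1/4 | outside its range | 1.074 | 1.091 |
| 1/3 | outside its range | 1.140 | 1.197 |

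## 6 Related work

**Order for a given matrix.** From Anonymous (2026) we take the use of convexity in the pattern strength, the bottleneck argument, and the linearization of the generator. Mean-field theory gives the free energy when $\|J\|_F^2=o(N)$ (Basak & Mukherjee, 2017). Its general error bound $O(\sqrt N\|\beta J\|_F)$ (Jain et al., 2019) is of order $\rho N$ here, the same loss as in (1). Infrared bounds (Fröhlich et al., 1976) give spectral criteria for order but require reflection positivity.

**Random and sparse bulks.** Free energies are known for a Gaussian bulk with a ferromagnetic term (Chen, 2014) and for orthogonally invariant couplings at high temperature (Fan et al., 2026). Montanari & Ren (2026) show that the free energy of sparse models is local under a spectral condition. Theorem 3.2 assumes only a norm bound on the bulk.

**Expansions at fixed magnetization.** The term $\rho^2$ in $\theta_*$ is the largest possible Onsager correction (Thouless et al., 1977). The cubic term corresponds to the next order in the expansion of Plefka (1982) and Georges & Yedidia (1991). We use their free energy at fixed magnetization, and bound its Hessian by a discrete Cramér–Rao inequality in the spirit of Chapman & Robbins (1951). For a matching, the resulting matrix is the Bethe Hessian (Saade et al., 2014). The extremal example is a mean-field Blume–Capel model (Blume, 1966; Capel, 1966), with tricritical point $\rho=\frac12\log2$.

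**Sampling under spectral conditions.** Lemma 3.1 follows earlier criteria of Eldan et al. (2022), Mikulincer & Sohn (2025) and Wang (2026); the last of these also proceeds through a two-spin estimate. These works bound the covariance from above, whereas order requires a bound from below. Lemma 3.1 and (3) already give disorder for $\beta\lambda_1<1-\rho^3/3$ with any fixed number of delocalized patterns.

## 7 Conclusion

For a small bulk, $\frac12(1+e^{2\rho})-\rho$ is the exact value of $\beta\lambda_1$ beyond which a delocalized top eigenvector forces order. We have not computed $\rho_0$, and between $\rho_0$ and $\frac12\log2$ our bounds differ by $O(\rho^4)$. Whether the formula remains exact up to $\frac12\log2$ is open. So is the range $4/5<\rho\le1$ for bulks with large entries.

## A Proofs

### A.1 Notation and organization of the proofs

For $m\in(-1,1)^N$ there is a unique field $h$ such that
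$$\nu(x)\propto\exp(\tfrac12x^\top Bx+h^\top x)$$
has mean $m$. Let $\Sigma$ be the covariance of $\nu$. The local fields $y=h+Bx$ satisfy $\mathbb E_\nu[x_i\mid x_{\setminus i}]=\tanh y_i$.

In A.2 and A.3, expectations are under $\nu$, we assume $\|m\|_\infty\le1/2$, and all implied constants are absolute. Write
$$\delta_i^2=m_i^2+\sum_jB_{ij}^2m_j^2,\qquad g(t)=\tfrac12\sinh2t-t,\qquad\partial_if=\tfrac12\big(f|_{x_i=1}-f|_{x_i=-1}\big).$$

Appendices A.2 and A.3 bound $\Sigma^{-1}$ from above. Appendix A.4 turns this bound into a gain in free energy, which gives order and slow relaxation. Appendices A.5 and A.6 are independent of these steps.

### A.2 Cavity fields

By (3), $I-\tanh B\succeq zI-B\succ0$, and the same holds for every principal submatrix of $B$. Lemma 3.1 gives $\Sigma\preceq(z-\rho)^{-1}I$ in every field. Integrating this bound twice along a line of fields,
$$\mathbb E\,e^{\langle a,x-m\rangle}\le\exp\frac{\|a\|^2}{2(z-\rho)}\qquad(a\in\mathbb R^N).\tag{7}$$

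For a set $S$ of sites, write $x=(x_S,x')$, $h=(h_S,h')$ and $B=\left(\begin{smallmatrix}B_S&Q^\top\\Q&B'\end{smallmatrix}\right)$. For $t\in\mathbb R^S$ let
$$\Lambda_S(t)=\log\sum_{x'}\exp\Big(\tfrac12x'^\top B'x'+h'^\top x'+t^\top(h_S+Q^\top x')\Big).$$

**Lemma A.1.** *For all $t$,* $\;0\preceq\nabla^2\Lambda_S(t)\preceq(\rho^2I-B_S^2)(zI+B_S)^{-1}$.

*Proof.* The Hessian is the covariance of $Q^\top x'$ under the coupling $B'$ in some field. By Lemma 3.1 it is at most $Q^\top(zI-B')^{-1}Q$. Since $\|B\|_{\rm op}\le\rho<z$,
$$(zI-B)^{-1}=(zI+B)(z^2I-B^2)^{-1}\preceq\frac{zI+B}{z^2-\rho^2}.$$
Take the $S\times S$ blocks and invert. The Schur complement formula gives
$$zI-B_S-Q^\top(zI-B')^{-1}Q\succeq(z^2-\rho^2)(zI+B_S)^{-1}.$$
Rearranging proves the claim. ∎

For $S=\{i\}$ the upper bound is $s$. For $S=\{i,j\}$ it is $(\rho^2-B_{ij}^2)(zI+B_S)^{-1}$, which vanishes when the bond has the largest possible strength. This is what makes an exact threshold possible.

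### A.3 The inverse covariance of the bulk

Let
$$\Psi_i=\frac{x_i}{2\nu(x_i\mid x_{\setminus i})}=\tfrac12x_i(1+e^{-2x_iy_i}),\qquad F=\mathbb E[\Psi\Psi^\top],\qquad D_i=F_{ii}+\sum_{j\ne i}|F_{ij}+B_{ij}|.$$

**Lemma A.2.** *We have $\Sigma^{-1}+B\preceq\operatorname{diag}(D_i)$. Moreover $F_{ii}=\mathbb E\cosh^2y_i$, and for $i\ne j$ and $b=B_{ij}$,*
$$F_{ij}+b=-g(b)+\tfrac12\sinh^2(2b)\,\big(\mathbb E[x_ix_j]-\tanh b\big).\tag{8}$$

*Proof.* Summing over $x_i$ first gives $\mathbb E[\Psi_if]=\mathbb E[\partial_if]$ for every $f$. Hence $\mathbb E[\Psi(x-m)^\top]=I$, and the second moment matrix of $\Psi-\Sigma^{-1}(x-m)$ is $F-\Sigma^{-1}$. Thus $\Sigma^{-1}\preceq F$. Diagonal dominance gives $F+B\preceq\operatorname{diag}(D_i)$.

Next, $F_{ii}=\mathbb E\,\partial_i\Psi_i=\mathbb E\cosh^2y_i$. For $i\ne j$,
$$\partial_i\Psi_j=-\tfrac12\sinh(2b)\,e^{-2x_jy_j}e^{2bx_ix_j}.$$
The quantity $\nu(x)e^{-2x_jy_j}$ is the probability of $x$ with spin $j$ flipped. Changing variables gives $F_{ij}=-\frac12\sinh(2b)\,\mathbb Ee^{-2bx_ix_j}$. Finally, $e^{-2bx_ix_j}=1-(x_ix_j-\tanh b)\sinh2b$. ∎

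**Lemma A.3** (Explicit bound)**.** *For $\rho\le4/5$,* $\;D_i\le\bar\theta(\rho)+O(\delta_i^2)$.

*Proof.* Step 1: the diagonal. Let $\Lambda=\Lambda_{\{i\}}$ and write $\Lambda(\pm1)=\ell\pm a$, so that $m_i=\tanh a$. The function $\Lambda(t)-st^2/2$ is concave. Outside $[-1,1]$ it therefore lies below its secant through $\pm1$, which gives $\Lambda(\pm3)\le\ell\pm3a+4s$.

Summing out $x_i$ weights $x_{\setminus i}$ by $\cosh y_i$, and $4\cosh^3y=3\cosh y+\cosh3y$. Hence
$$F_{ii}=\frac34+\frac{e^{\Lambda(3)}+e^{\Lambda(-3)}}{4(e^{\Lambda(1)}+e^{\Lambda(-1)})}\le\frac34+\frac{e^{4s}\cosh3a}{4\cosh a}=\frac{3+e^{4s}}4+O(m_i^2).$$

Step 2: pair correlations. Let $b=B_{ij}$ and $S=\{i,j\}$. The law of $(x_i,x_j)$ is proportional to $\exp(bx_ix_j+\Lambda_S(x_i,x_j))$. It is a two-spin model with coupling $b+b'$, where $b'$ is the average of the mixed second derivative of $\Lambda_S$ over $[-1,1]^2$. A matrix between $0$ and $\alpha I$ has off-diagonal entries of size at most $\alpha/2$. So Lemma A.1 gives
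$$|b'|\le\frac{\rho^2-b^2}{2(z-|b|)}\le s.\tag{9}$$
The second inequality is equivalent to $z(\rho^2+b^2)\ge2|b|\rho^2$, which holds because $z\ge\rho$.

Put $t=\tanh(b+b')$, which is bounded away from $\pm1$. The pair law is proportional to $(1+tx_ix_j)(1+u_ix_i)(1+u_jx_j)$ for some $u_i,u_j\in(-1,1)$. Therefore
$$(m_i,m_j)=\frac{(u_i+tu_j,\;u_j+tu_i)}{1+tu_iu_j},\qquad\mathbb E[x_ix_j]-t=\frac{(1-t^2)u_iu_j}{1+tu_iu_j}.$$
The first identity gives $u_i^2+u_j^2=O(m_i^2+m_j^2)$. The second then gives $|\mathbb E[x_ix_j]-\tanh b|\le|b'|+O(m_i^2+m_j^2)$.

Step 3: the row sum. By (8) and Step 2,
$$\sum_{j\ne i}|F_{ij}+B_{ij}|\le\sum_jg(|B_{ij}|)+\sum_j\sinh^2(2B_{ij})\frac{\rho^2-B_{ij}^2}{4(z-|B_{ij}|)}+O(\delta_i^2).\tag{10}$$
We have $\sum_jB_{ij}^2\le\rho^2$, and $g(t)/t^3$ and $\sinh^2(2t)/t^2$ increase on $t>0$. Hence
$$\sum_jg(|B_{ij}|)\le g(\rho)\frac{\max_j|B_{ij}|}\rho,\qquad\sum_j\sinh^2(2B_{ij})\le\sinh^22\rho.\tag{11}$$
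By (9), the right side of (10) is at most $g(\rho)+\frac s2\sinh^22\rho+O(\delta_i^2)$. Adding Step 1 completes the proof. ∎

**Lemma A.4** (Exact bound)**.** *There is an absolute $\rho_0\in(0,1/3]$ such that $D_i\le\theta_*(\rho)+O(\delta_i^2)$ for all $\rho\le\rho_0$.*

*Proof.* Choose $j\ne i$ maximizing $|B_{ij}|$, and put $b=B_{ij}$, $d=(\rho^2-b^2)^{1/2}$ and $S=\{i,j\}$. We show that a deficit $d$ lowers the bound by at least $\rho d^2/3$, while the errors it causes are $O(\rho^2d^2)$.

Write $y_i=bx_j+U$ and $y_j=bx_i+V$. Both $U$ and $V$ are affine in the spins outside $S$, with coefficient vectors of norm at most $d$. Denote their means by $\bar U,\bar V$ and their centered versions by $\tilde U,\tilde V$. By (7),
$$\mathbb E\,|\tilde U|^ke^{2|\tilde U|}+\mathbb E\,|\tilde V|^ke^{2|\tilde V|}=O(d^k)\qquad(0\le k\le4).\tag{12}$$

Given $x_S$, the pair $(U,V)$ has mean $\nabla\Lambda_S(x_S)$ and covariance $\nabla^2\Lambda_S(x_S)$. By Lemma A.1, the four conditional means differ by $O(d^2)$. It follows that
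$$\mathbb E[x_i\tilde U]=O(d^2),\qquad\mathbb E[x_j\tilde U]=O(d^2).\tag{13}$$
For $|a|\le\rho$, the same lemma and the law of total variance give
$$\operatorname{Var}(U+aV)\le d^2\,\frac{z(1+a^2)-2ab}{z^2-b^2}+O(d^4)\le d^2+O(\rho^2d^2).\tag{14}$$

Step 1: $|\bar U|\le1$ and $\bar U=O(\delta_i+\rho d)$. Taylor's formula gives
$$\tanh y_i=\tanh(bx_j+\bar U)+\operatorname{sech}^2(\bar U)\,\tilde U+O(\rho|\tilde U|+\tilde U^2).\tag{15}$$
Take expectations, using (12) and the identity
$$\tanh(bx_j+\bar U)=\frac{\sinh2\bar U+x_j\sinh2b}{\cosh2\bar U+\cosh2b}.$$
This yields
$$\frac{|\tanh\bar U|}{\cosh2b}\le\frac{|\sinh2\bar U|}{\cosh2\bar U+\cosh2b}\le|m_i|+O(|bm_j|+\rho d).$$
Since $|m_i|\le1/2$, we have $|\tanh\bar U|\le3/4$ once $\rho_0$ is small. Both claims follow.

Step 2: $\mathbb E\tilde U^2+2b\,\mathbb E[x_j\tilde U]\le d^2+O(\rho^2d^2)$. Since $U$ does not depend on $x_j$, we have $\mathbb E[x_j\tilde U]=\mathbb E[\tilde U\tanh y_j]$. Expand $\tanh y_j$ as in (15), and put $\chi=\operatorname{sech}^2\bar V\in(0,1]$.

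The term $\tanh(bx_i+\bar V)$ is affine in $x_i$ with slope at most $\rho$ in absolute value. By (13) it contributes $O(\rho d^2)$. By (12), so does the remainder. Hence
$$\mathbb E[x_j\tilde U]=\chi\,\mathbb E[\tilde U\tilde V]+O(\rho d^2).$$
The quantity to be bounded is therefore at most $\operatorname{Var}(U+b\chi V)+O(\rho^2d^2)$, and (14) applies.

Step 3: the diagonal. We have the identity
$$\cosh^2y_i=\cosh^2b+\tfrac12x_j\sinh(2b)\sinh(2U)+\cosh(2b)\sinh^2U.$$
Replace $\frac12\sinh2U$ by $U$ and $\sinh^2U$ by $U^2$. The error is $O((\rho|U|^3+U^4)e^{2|U|})$. By (12), $d\le\rho$ and $|\bar U|\le1$, its mean is $O(\rho^2d^2+\bar U^2)$. Using also (13),
$$F_{ii}=\cosh^2b+\mathbb E\tilde U^2+2b\,\mathbb E[x_j\tilde U]+O\big(\rho^2d^2+\bar U^2+|bm_j\bar U|\big).$$
The function $\cosh^2t-t^2$ increases on $t\ge0$, so $\cosh^2b+d^2\le\cosh^2\rho$. Steps 1 and 2 now give
$$F_{ii}\le\cosh^2\rho+O(\rho^2d^2+\delta_i^2).$$

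Step 4: the row sum. We have $g(\rho)\ge\frac23\rho^3$ and $1-|b|/\rho\ge d^2/(2\rho^2)$. By (11), the first sum on the right of (10) is at most $g(\rho)-\rho d^2/3$. The second is
$$O\Big(b^2d^2+\rho^2\sum_{l\ne j}B_{il}^2\Big)=O(\rho^2d^2).$$
Since $\cosh^2\rho+g(\rho)=\theta_*(\rho)$,
$$D_i\le\theta_*(\rho)-\tfrac13\rho d^2+O(\rho^2d^2)+O(\delta_i^2).$$
For small enough $\rho_0$, the two middle terms have a nonpositive sum. ∎

### A.4 Order and slow relaxation: proofs of Theorem 3.2 and Proposition 4.2

Here $c,c'>0$ depend only on $R$ and may change from line to line. Put $K=\beta J$ and $\Theta=\Theta(\rho)$, and note that $\Theta<\theta\le\|K\|_{\rm op}\le R+1$. Let
$$f(u)=\log\sum_x\exp\big(\tfrac12x^\top(B+uP)x\big).$$
This function is convex. If $C_u$ is the covariance of the corresponding measure, then $C_1=C$ and
$$f'(u)=\tfrac12\operatorname{tr}(PC_u)\le\tfrac12R\,\|C_u\|_F.\tag{16}$$

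**Lemma A.5.** *For $\|m\|_\infty\le1/2$,*
$$f(1)-f(0)\ge\tfrac12m^\top(K-\Theta I)m-c'\sum_im_i^4-c'\sqrt N.$$

*Proof.* Let $\Gamma(m)$ be the entropy of $\nu$ plus $\frac12\mathbb E_\nu[x^\top Bx]$. By Legendre duality, $\nabla\Gamma=-h$ and $\nabla^2\Gamma=-\Sigma^{-1}$. Flip symmetry gives $h=0$ at $m=0$, so $\Gamma(0)=f(0)$ and $\nabla\Gamma(0)=0$.

Lemmas A.2–A.4 give $\nabla^2\Gamma\succeq B-\Theta I-c'\operatorname{diag}(\delta_i^2)$ on the segment from $0$ to $m$. Also $\sum_im_i^2\delta_i^2\le(1+\rho^2)\sum_im_i^4$. Integrating twice,
$$\Gamma(m)\ge f(0)+\tfrac12m^\top(B-\Theta I)m-c'\sum_im_i^4.$$
The Gibbs variational principle with trial measure $\nu$ gives
$$f(1)\ge\Gamma(m)+\tfrac12m^\top Pm+\tfrac12\operatorname{tr}(P\Sigma).$$
Finally, $|\operatorname{tr}(P\Sigma)|\le R\sqrt N/(z-\rho)$. ∎

*Proof of Theorem 3.2.* Put $\kappa=M^2/N$. For $t>0$ let $m_i=tw_i\mathbf 1\{|tw_i|\le1/2\}$ and $e=tw-m$. Then
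$$\sum_im_i^4\le t^4\kappa,\qquad t\langle w,e\rangle=\|e\|^2\le4t^4\kappa,$$
and
$$m^\top(K-\Theta I)m=\varepsilon t^2-2t\,e^\top(K-\Theta I)w+e^\top(K-\Theta I)e.\tag{17}$$
Lemma A.5 gives $f(1)-f(0)\ge\frac12\varepsilon t^2-c'(t^3\sqrt\kappa+t^4\kappa+\sqrt N)$. Taking $t$ to be a small multiple of $\varepsilon/\sqrt\kappa$,
$$f(1)-f(0)\ge c\,\varepsilon^3N/M^2-c'\sqrt N.\tag{18}$$
By convexity and (16), $f(1)-f(0)\le f'(1)\le\frac12RN\,\mathbb E[q_{ab}^2]^{1/2}$. This proves (5).

If $w$ is a top eigenvector, the middle term of (17) equals $-2\varepsilon\|e\|^2$, so the cubic error is absent. Taking $t^2$ to be a small multiple of $\varepsilon/\kappa$,
$$f(1)-f(0)\ge c\,\varepsilon^2N/M^2-c'\sqrt N.\tag{19}$$

Fix $0<u<u_0=(z-\rho)/(\theta-\rho)$. Since $B+uP=uK+(1-u)B$,
$$\lambda_{\max}(B+uP)\le u\theta+(1-u)\rho<z.$$
The rows of $B+uP$ have $\ell^3$ norm at most $\rho+(R^2\max_{ij}|P_{ij}|)^{1/3}=\rho+o(1)$. By (3) and Lemma 3.1, $\|C_u\|_{\rm op}$ stays bounded as $N\to\infty$. So $f(u)-f(0)\le uf'(u)=o(N)$ by (16). Convexity and (19) give
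$$\liminf_N\frac{f'(1)}N\ge\liminf_N\frac{f(1)-f(u)}{(1-u)N}\ge\frac{c\,\varepsilon^2}{M^2(1-u)}.$$
Let $u\uparrow u_0$. Since $1-z\le\rho^2\le\theta-1$ and $\theta-\rho\ge1/5$, we have $1-u_0\le10(\theta-1)$. With (16) this proves (6). ∎

*Proof of Proposition 4.2.* Let $p=\mu_\beta(|\langle v,x\rangle|\le2)$. On this event $x^\top Px\le4R$, so $p\le\exp(2R+f(0)-f(1))$.

The observable $\varphi=\operatorname{sgn}\langle v,x\rangle$ is centered and has variance at least $1-p$. Outside the event no single flip changes $\varphi$, so $\mathcal E(\varphi,\varphi)\le Np$. Hence $\lambda_P\le2Np$ if $p\le1/2$. The same holds if $p>1/2$, because the observable $x_1$ shows that $\lambda_P\le1$. Now apply (18). ∎

### A.5 Optimality: proof of Proposition 3.3

In each example the zero-field measure $\nu_0$ of $B$ is a product over blocks of bounded size. Its expectation is written $\mathbb E_0$.

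**Lemma A.6.** *Let $\nu_0$ be such a product, and let $X=\langle w,x\rangle$ satisfy $\mathbb E_0e^{tX}\le e^{\chi t^2/2}$ for all $t$. Suppose that $x^\top Px\le\vartheta X^2$, where $\vartheta,\chi>0$ are fixed with $\vartheta\chi<1$, and that $\mathbb E_0[x^\top Px]$ is bounded below. Then the coupling $\beta J=P+B$ is disordered.*

*Proof.* By Jensen's inequality, $d\mu_\beta/d\nu_0$ is at most a constant times $e^{\vartheta X^2/2}$. Choose $p>1$ with $p\vartheta\chi<1$. Averaging the hypothesis over a centered Gaussian $t$ of variance $p\vartheta$ gives $\mathbb E_0e^{p\vartheta X^2/2}\le(1-p\vartheta\chi)^{-1/2}$. So the density is bounded in $L^p(\nu_0)$.

For a unit vector $a$, Hoeffding's inequality over the blocks bounds each moment of $\langle a,x\rangle$ under $\nu_0$, uniformly in $a$ and $N$. Hölder's inequality then gives $\|C\|_{\rm op}=O(1)$. ∎

*Proof of (a).* We have $Bw_\pm=\mp\rho w_\pm$, which gives the statement about the spectrum. Put $a=e^{-2\rho}\ge1/2$ and $X=\langle w_+,x\rangle$, and let $\nu_t\propto e^{tX}\nu_0$. Each pair of spins has partition function proportional to $1+a\gamma$, where $\gamma=\cosh(2t/\sqrt N)\ge1$. Differentiating twice,
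$$\operatorname{Var}_{\nu_t}X=\frac{2a(a+\gamma)}{(1+a\gamma)^2}.$$
The derivative in $\gamma$ has the sign of $1-a\gamma-2a^2\le(1-2a)(1+a)\le0$. Therefore
$$\operatorname{Var}_{\nu_t}X\le\chi:=\frac2{1+e^{2\rho}}\quad\text{for all }t,$$
and $\mathbb E_0e^{tX}\le e^{\chi t^2/2}$. The condition $\vartheta\chi<1$ is exactly $\theta<\theta_*(\rho)$. Both choices of $P$ satisfy $x^\top Px\le\vartheta X^2$ and $\mathbb E_0[x^\top Px]\ge-2\vartheta$. Lemma A.6 gives disorder.

For the relaxation time we follow Bauerschmidt & Bodineau (2019). With $P=P_1$ we have $\mu_\beta=\int\nu_t\,\pi(t)\,dt$, where $\pi(t)\propto e^{-t^2/(2\vartheta)}\mathbb E_0e^{tX}$. Here $(-\log\pi)''\ge1/\vartheta-\chi>0$, and
$$\Big(\frac d{dt}\mathbb E_{\nu_t}\varphi\Big)^2=\operatorname{Cov}_{\nu_t}(\varphi,X)^2\le\chi\operatorname{Var}_{\nu_t}\varphi.$$
The law of total variance and the Poincaré inequality for the strongly log-concave density $\pi$ give
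$$\operatorname{Var}_{\mu_\beta}\varphi\le\frac1{1-\vartheta\chi}\int\operatorname{Var}_{\nu_t}(\varphi)\,\pi(t)\,dt.$$
By Lemma 3.1, each $\nu_t$ has Poincaré constant at least $1-\tanh\rho$. The average of their Dirichlet forms is at most $\mathcal E(\varphi,\varphi)$, since conditioning also on $t$ lowers the mean conditional variance. Hence $\lambda_P\ge(1-\vartheta\chi)(1-\tanh\rho)$. ∎

*Proof of (b).* Fix $a\in(1,\rho)$ and $\gamma=(\rho-a)/\sqrt2$. Take $n$ disjoint blocks, each with two marked spins $\sigma,\sigma'$ and $L$ further spins. Couple the $L$ spins to each other with strength $a/L$, to $\sigma$ with strength $\gamma/\sqrt L$, and to $\sigma'$ with strength $-\gamma/\sqrt L$. This defines $B$, and $\|B\|_{\rm op}\le a+\sqrt2\gamma=\rho$.

Let $w$ be the unit vector that is constant on the marked spins and zero elsewhere, and let $P=\theta(ww^\top-\operatorname{diag}(w_i^2))$. Then $Bw=0$. For large $n$, the vector $w$ is therefore the top eigenvector, with eigenvalue $\theta(1-\frac1{2n})$. Also $N\kappa_4(w)=(L+2)/2$ and $x^\top Px=\theta(X^2-1)$, where $X=\langle w,x\rangle$.

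Under $\nu_0$, the event $\sigma=\sigma'$ has probability
$$p_L=\big(1+\mathbb E\cosh(2\gamma S_L/\sqrt L)\big)^{-1},$$
where $S_L$ is the total spin of the Curie–Weiss model on $L$ sites at inverse temperature $a>1$. That model is magnetized, so $p_L\to0$ as $L\to\infty$. Moreover,
$$\log\mathbb E_0e^{t(\sigma+\sigma')}\le\min\{2|t|,\;p_L(\cosh2t-1)\}.$$
For a large fixed $L$, the right side is at most $t^2/(2\theta)$ for every $t$. Lemma A.6 applies with $\vartheta=\theta$ and $\chi=1/(2\theta)$. Enlarging $L$ makes the entries of $B$ as small as required. ∎

### A.6 Directional relaxation times: proof of Theorem 4.1

Expectations are now under $\mu_\beta$. Put $K=\beta J$, $y=Kx$ and $\Delta=1-\theta_1\in(0,1]$.

Step 1: a priori bounds. For $\eta\le1$ we have $\omega\le\Delta^2$, so (3) gives $\lambda_{\max}(\tanh K)\le1-\Delta/2$. By Lemma 3.1, $\lambda_P\ge\Delta/2$, and the covariance is at most $(2/\Delta)I$ in every field. As in (7), it follows that $\mathbb Ey_i^2=O(\omega/\Delta)$ and $\mathbb Ey_i^4=O(\omega^2/\Delta^2)$.

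Step 2: the remainder. Let $\phi(t)=t-\tanh t$, so that $|\phi'(t)|\le t^2$ and $|\phi''(t)|\le2|t|$. Since $\mathcal Lx_i=\tanh y_i-x_i$,
$$-\mathcal L\xi_k=(1-\theta_k)\xi_k+r_k,\qquad r_k=\sum_iw_{k,i}\,\phi(y_i).\tag{20}$$
Flipping $x_j$ changes $y_i$ by $-2K_{ij}x_j$, and $|K_{ij}|\le\sqrt\omega$. Taylor's formula gives
$$\partial_jr_k=\sum_iK_{ji}w_{k,i}\phi'(y_i)+O\Big(\sum_iK_{ji}^2\,|w_{k,i}|\,(|y_i|+\sqrt\omega)\Big).$$
The symmetric matrix $(K_{ij}^2)$ has row sums, and hence operator norm, at most $\omega$. Therefore
$$\mathcal E(r_k,r_k)\le\sum_j\mathbb E(\partial_jr_k)^2=O\big(\|K\|_{\rm op}^2\,\omega^2/\Delta^2+\omega^3/\Delta\big)=O(\eta^2\Delta^2).$$
The function $r_k$ is odd, hence centered. The Poincaré inequality gives $\mathbb Er_k^2=O(\eta^2\Delta)$.

Step 3: covariances. For all $j,k$,
$$\mathcal E(\xi_j,\xi_k)=\sum_iw_{j,i}w_{k,i}\,\mathbb E\operatorname{sech}^2y_i=\mathbf 1\{j=k\}+O(\eta).$$
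Steps 1 and 2 and Cauchy–Schwarz give $\mathbb E[\xi_jr_k]=O(\eta)$. Multiplying (20) by $\xi_j$ and averaging,
$$(1-\theta_k)\,\mathbb E[\xi_j\xi_k]=\mathbf 1\{j=k\}+O(\eta).$$
For $j=k$ this is the variance formula. For $j\ne k$, the geometric mean of this bound and the one with $j,k$ exchanged gives the bound on the correlation.

Step 4: autocorrelation times. By Step 3,
$$\alpha:=\frac{\mathcal E(\xi_k,\xi_k)}{\operatorname{Var}\xi_k}=(1-\theta_k)(1+O(\eta)).$$
Let $A$ be $-\mathcal L$ restricted to centered functions. Then $r=(A-\alpha)\xi_k$ is the component of $r_k$ orthogonal to $\xi_k$. Apply the identity
$$A^{-1}=\alpha^{-1}-\alpha^{-2}(A-\alpha)+\alpha^{-2}(A-\alpha)A^{-1}(A-\alpha)$$
to $\xi_k$ and take the inner product with $\xi_k$. The middle term vanishes, so
$$\alpha\,\tau_{\xi_k}=1+\frac{\mathbb E[r\,A^{-1}r]}{\mathcal E(\xi_k,\xi_k)}.$$
The numerator lies between $0$ and $\mathbb Er_k^2/\lambda_P=O(\eta^2)$, and the denominator is $1+O(\eta)$. Hence $\tau_{\xi_k}=(1+O(\eta))/(1-\theta_k)$. ∎
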